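\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\usepackage[textwidth=16cm,textheight=21.5cm]{geometry}

\DeclareMathOperator{\im}{im}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Ha}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
{\Large\bf A short proof of the polynomial representation for\\[1mm]
orthogonal projections onto subspaces of finite games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip\baselineskip

\noindent\underline{\bf Abstract.}
Every finite game is the sum of a pure potential game, a nonstrategic game and a pure harmonic game.
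For the conventional inner product, Zhang \cite{Zhang} expressed the associated orthogonal projections, and the potential functions of potential games, through explicit polynomials in the matrices that average over one player's strategies.
We give a short, self-contained proof of these formulae for any number of players and any finite strategy sets.
After averaging over all coalitions of the same size, the only computation needed is a telescoping sum of $n$ terms, where $n$ is the number of players.
The sum is the one behind the efficiency of the Shapley value.
The proof uses no generalized inverses, eigenspace decomposition or comparison of coefficients.
It also extends to inner products that give each player a positive weight.

\vskip 2mm
\noindent\underline{\bf Key Words.}
decomposition of finite games, potential game, harmonic game, orthogonal projection, Shapley value

\section{Introduction}

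Potential games go back to Rosenthal \cite{Rosenthal}, and their general theory to Monderer and Shapley \cite{MS}.
In such a game, a single function on the strategy profiles records what any player gains by deviating alone.
Candogan et al.\ \cite{CMOP} place these games in an orthogonal decomposition of the space of all games with given players and finite strategy sets:
\begin{equation}\label{eq:decomposition}
\Po\oplus\Na\oplus\Ha,\qquad \Gr_P=\Po\oplus\Na,\qquad \Gr_H=\Na\oplus\Ha .
\end{equation}
Here $\Po$, $\Na$, $\Ha$, $\Gr_P$ and $\Gr_H$ consist of the pure potential, nonstrategic, pure harmonic, potential and harmonic games, respectively.
In \cite{CMOP} the components of a game are written in terms of Moore-Penrose inverses.

Zhang \cite[Theorem 5.6]{Zhang} makes all five projections explicit for the conventional inner product, and obtains a formula for potential functions as well \cite[Theorem 5.7]{Zhang}.
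That proof describes $\Gr_P$ by transforming the potential equation of Cheng \cite{Cheng}, and reduces the resulting Moore-Penrose inverses to the group inverse of one matrix $L$.
A formula for this inverse is read off from the cases of two and three players, and is then verified coefficient by coefficient.
Another route is spectral.
For players with equally many strategies, Lin et al.\ \cite[Lemma 1]{Lin} invert $L$ on each component of the Hoeffding decomposition.
To reach Zhang's formula from there, one still has to expand the $2^n-1$ spectral projections involved and evaluate two alternating binomial sums.

In this paper we prove Zhang's theorems directly from the definitions (Theorems \ref{thm:main} and \ref{thm:potential}).
The key tool is the matrix $M_j$ that picks $j$ of the $n$ players uniformly at random and averages over their strategies.
It satisfies
\[
\frac{1}{n-j}\,M_jL=M_j-M_{j+1},\qquad 0\le j<n .
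\]
Adding these $n$ equations produces Zhang's polynomial, together with the one property of it that the theorems need.
Nothing has to be guessed, and no binomial sum is evaluated.

The ingredients have a history.
Averaging over one player's strategies is used to study potential games in \cite{CMOP,Sandholm,HR}, and the matrices $P_N$ and $X$ below are those of \cite{Zhang}.
Telescoping over coalition sizes is the classical reason why the Shapley value \cite{Shapley} is efficient.
The resulting identity (Proposition \ref{prop:telescope}) is known in probability: it is a finite case of the order-free Clark formula of Decreusefond and Halconruy \cite[Theorem 3.3]{DH}, and the same interpolation over subsets was used earlier by Chatterjee \cite{Chatterjee}.
Other links of the Shapley value, with potential games and with Hodge decompositions, are found by Ui \cite{Ui} and by Stern and Tettenhorst \cite{ST}.
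Our contribution is to recognize Zhang's polynomial as this telescoping sum, and to deduce the projections and the potential functions from it in a few lines each.
None of the cited results is used in the proofs.

The paper is organized as follows.
Section \ref{sec:prelim} fixes notation, and Section \ref{sec:games} writes games as vectors.
Section \ref{sec:subspaces} identifies $\Na$ and $\Po$.
Section \ref{sec:main} proves the formulae, extends them to weighted players, and gives examples.
Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

\begin{itemize}
\item $I_m$: the identity matrix of order $m$
\item ${\bf 1}_m$: the column vector of $m$ ones
\item $B^T$, $\im(B)$, $\ker(B)$: the transpose, image and kernel of a matrix $B$
\item $\otimes$: the Kronecker product
\item $B_1\oplus\cdots\oplus B_n$: the block diagonal matrix with blocks $B_1,\dots,B_n$
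\item $C_n^j$: the number of $j$-element subsets of an $n$-element set
\end{itemize}

\subsection{Euclidean spaces and orthogonality}

Except in Subsection \ref{subsec:weights}, $\R^m$ carries the conventional inner product $x^Ty$, for which $\im(B)^\perp=\ker(B^T)$.
The orthogonal projection onto a subspace $V$ is the matrix that fixes $V$ pointwise and vanishes on $V^\perp$.
A symmetric idempotent matrix is the orthogonal projection onto the space of its fixed vectors.

\section{Finite games and averaging matrices}\label{sec:games}

Fix positive integers $n,k_1,\dots,k_n$, and put $k=k_1\cdots k_n$.
The players form the set $N=\{1,\dots,n\}$, player $i$ has the strategy set $S^i=\{1,\dots,k_i\}$, and $S=S^1\times\cdots\times S^n$.
We write a profile $s\in S$ as $(s_i,s^{-i})$ to single out player $i$.
A function $S\to\R$ is identified with the column vector in $\R^k$ of its values, listed in lexicographic order.
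A game is the vector $u\in\R^{nk}$ obtained by stacking the payoff functions $u_1,\dots,u_n$.
These are the coordinates used in \cite{Cheng,Zhang}.

For $i\in N$ define
\[
E_i=I_{k_1\cdots k_{i-1}}\otimes{\bf 1}_{k_i}\otimes I_{k_{i+1}\cdots k_n},\qquad
{\bf e}_i=E_iE_i^T,\qquad A_i=\frac{{\bf e}_i}{k_i},\qquad D_i=I_k-A_i .
\]
Thus $A_i$ averages over the strategies of player $i$:
\[
(A_if)(s)=\frac1{k_i}\sum_{x\in S^i}f(x,s^{-i}).
\]
The $A_i$ are symmetric and idempotent, and they commute.
Moreover, $A_if=f$ iff $f$ does not depend on $s_i$.
For $J\subset N$ let $A_J=\prod_{i\in J}A_i$.
Then $A_\emptyset=I_k$, and $A_N$ replaces a function by its mean, a constant function.
In particular $D_iA_N=A_ND_i=0$.

\section{Subspaces of finite games}\label{sec:subspaces}

\subsection{Subspaces of nonstrategic games}

A game $u$ is \emph{nonstrategic} if, for each $i$, $u_i$ does not depend on $s_i$.
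This says that $u$ is fixed by the symmetric idempotent matrix
\[
\Pi=A_1\oplus\cdots\oplus A_n .
\]
So $\Pi$ is the orthogonal projection onto the space $\Na$ of nonstrategic games.

\subsection{Subspaces of potential and harmonic games}

A function $\phi\in\R^k$ is a \emph{potential function} of $u$ if
$u_i(x,s^{-i})-u_i(y,s^{-i})=\phi(x,s^{-i})-\phi(y,s^{-i})$ for all $i$, $x$, $y$ and $s^{-i}$.
Equivalently, for each $i$, $u_i-\phi$ does not depend on $s_i$.
The games that have a potential function form a subspace $\Gr_P$ containing $\Na$.
As in \cite{Zhang}, the other subspaces in \eqref{eq:decomposition} are
\[
\Po=\Gr_P\cap\Na^\perp,\qquad \Ha=\Gr_P^\perp,\qquad \Gr_H=\Na\oplus\Ha .
\]
By these definitions, $\R^{nk}$ is the orthogonal sum of $\Po$, $\Na$ and $\Ha$.
Define
\[
P_N=\begin{bmatrix}D_1\\ \vdots\\ D_n\end{bmatrix},\qquad L=P_N^TP_N=\sum_{i=1}^nD_i .
\]

\begin{proposition}\label{prop:subspaces}
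A function $\phi$ is a potential function of $u$ iff $u-P_N\phi\in\Na$.
Moreover, $\Po=\im(P_N)$.
\end{proposition}

\begin{proof}
The $i$-th block of $u-P_N\phi$ is $(u_i-\phi)+A_i\phi$, and $A_i\phi$ does not depend on $s_i$.
This proves the first claim, so $\Gr_P=\im(P_N)+\Na$.
The two summands are orthogonal, because $A_iD_i=0$ gives $\Pi P_N=0$.
\end{proof}

\section{Polynomial representation for orthogonal projections}\label{sec:main}

\subsection{A telescoping sum}

For $0\le j\le n$, let $M_j$ be the mean of the matrices $A_J$ with $|J|=j$.
Thus $M_0=I_k$ and $M_n=A_N$.
Define
\begin{equation}\label{eq:X}
X=\sum_{j=0}^{n-1}\frac{M_j-M_n}{n-j}
=\sum_{j=0}^{n-1}\ \sum_{|J|=j}\frac{1}{(n-j)C_n^j}\prod_{i\in J}\frac{{\bf e}_i}{k_i}
-\Big(\sum_{i=1}^n\frac1i\Big)\prod_{i=1}^n\frac{{\bf e}_i}{k_i}.
\end{equation}
The second expression only writes out the means.
It is the polynomial of \cite[Theorem 5.5]{Zhang}.

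\begin{proposition}\label{prop:telescope}
$XL=I_k-A_N$.
\end{proposition}

\begin{proof}
We have $A_JD_i=A_J-A_{J\cup\{i\}}$, which is zero when $i\in J$.
Hence $M_nL=0$, and for $|J|=j<n$,
\[
\frac1{n-j}\,A_JL=A_J-\frac1{n-j}\sum_{i\notin J}A_{J\cup\{i\}} .
\]
Take the mean over all $J$ with $|J|=j$.
The last term becomes the mean of $A_{J\cup\{i\}}$ over all pairs $(J,i)$ with $i\notin J$.
This is $M_{j+1}$, since every set of size $j+1$ comes from the same number of pairs.
Therefore
\[
XL=\sum_{j=0}^{n-1}\frac{M_jL}{n-j}=\sum_{j=0}^{n-1}(M_j-M_{j+1})=I_k-A_N .\qedhere
\]
\end{proof}

\subsection{Polynomial representation for the five projections}

\begin{theorem}[{\cite[Theorem 5.6]{Zhang}}]\label{thm:main}
Let $Q=P_NXP_N^T$, with $X$ given by \eqref{eq:X}.
For the conventional inner product, the orthogonal projections onto $\Po$, $\Na$, $\Ha$, $\Gr_P$ and $\Gr_H$ are, respectively,
\[
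Q,\qquad \Pi,\qquad I_{nk}-Q-\Pi,\qquad Q+\Pi,\qquad I_{nk}-Q .
\]
\end{theorem}

\begin{proof}
Recall that $\Po=\im(P_N)$.
The matrix $Q$ vanishes on $\Po^\perp=\ker(P_N^T)$.
It fixes $\Po$ pointwise, because
\[
QP_N=P_NXL=P_N(I_k-A_N)=P_N .
\]
So $Q$ is the orthogonal projection onto $\Po$.
We saw that $\Pi$ is the one onto $\Na$.
The other three follow, as $\R^{nk}$ is the orthogonal sum of $\Po$, $\Na$ and $\Ha$.
\end{proof}

This completes the proof of the main theorem.
The generalized inverses computed in \cite{Zhang} are now a by-product.

\begin{corollary}[{\cite[Theorems 5.5 and 5.7]{Zhang}}]\label{cor:inverses}
$X$ is the group inverse of $L$, and $XP_N^T$ is the Moore-Penrose inverse of $P_N$.
\end{corollary}

\begin{proof}
Since $A_NM_j=A_N$ for all $j$, we have $A_NX=0$.
As polynomials in the $A_i$, the matrices $X$ and $L$ commute.
Proposition \ref{prop:telescope} gives $LXL=L$ and $XLX=X$.
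These three properties define the group inverse.
For $Y=XP_N^T$, the products $YP_N=I_k-A_N$ and $P_NY=Q$ are symmetric, $P_NYP_N=P_N$, and $YP_NY=Y$.
These four properties define the Moore-Penrose inverse.
\end{proof}

\subsection{Polynomial representation for potential functions}

\begin{theorem}[{\cite[Theorem 5.7]{Zhang}}]\label{thm:potential}
If $u$ is a potential game, then its potential functions are exactly
\begin{equation}\label{eq:potential}
XP_N^Tu+c\,{\bf 1}_k,\qquad c\in\R .
\end{equation}
\end{theorem}

\begin{proof}
Let $\phi$ be any potential function of $u$.
By Proposition \ref{prop:subspaces}, $u-P_N\phi\in\Na\subset\ker(P_N^T)$.
Hence $XP_N^Tu=XL\phi=\phi-A_N\phi$, which differs from $\phi$ by a constant.
Adding a constant to a potential function gives another one.
\end{proof}

In \cite{Zhang}, the vector \eqref{eq:potential} appears as the first $k$ entries of a longer vector, whose other blocks serve to solve Cheng's potential equation $E_i\xi_i-E_1\xi_1=u_i-u_1$, $2\le i\le n$.
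These solutions also follow at once.
The equation says that $u_i-E_i\xi_i$ is the same function $\phi$ for all $i$.
Now $\im(E_i)$ consists of the functions that do not depend on $s_i$, and $E_i^TE_i=k_iI_{k/k_i}$.
So the solutions are exactly $\xi_i=\frac1{k_i}E_i^T(u_i-\phi)$, $i\in N$, where $\phi$ runs through the potential functions of $u$.

\subsection{Weighted inner products}\label{subsec:weights}

This subsection is not needed for the results above.
Let $w_1,\dots,w_n>0$ and $W=w_1I_k\oplus\cdots\oplus w_nI_k$.
We now define $\Po$, $\Ha$ and $\Gr_H$ using the inner product $u^TWv$.
The choice $w_i=k_i$ is the inner product of \cite{CMOP}, which the formulae of \cite{Zhang} do not cover when the $k_i$ differ.

As for weighted Shapley values \cite{KS}, draw the players one at a time without replacement, with probabilities proportional to their weights.
Let $r(J)=\sum_{i\notin J}w_i$, and let $p(J)$ be the probability that the first $|J|$ players drawn form the set $J$.
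Explicitly,
\[
p(J)=\sum_{(i_1,\dots,i_j)}\ \prod_{l=1}^{j}\frac{w_{i_l}}{r(\{i_1,\dots,i_{l-1}\})},
\]
where the sum runs over the orderings of $J$, and $p(\emptyset)=p(N)=1$.

\begin{theorem}\label{thm:weighted}
For the inner product $u^TWv$, the five formulae of Theorem \ref{thm:main} hold with $Q$ replaced by $Q_w=P_NX_wP_N^TW$, where
\[
X_w=\sum_{J\subsetneq N}\frac{p(J)}{r(J)}\,(A_J-A_N).
\]
\end{theorem}

\begin{proof}
Since $W$ commutes with $\Pi$, the orthogonal projection onto $\Na$ is still $\Pi$, and Proposition \ref{prop:subspaces} still holds.
Put $L_w=P_N^TWP_N=\sum_iw_iD_i$ and $M^w_j=\sum_{|J|=j}p(J)A_J$.
Then $A_NL_w=0$, and for $J\ne N$,
\[
\frac1{r(J)}\,A_JL_w=A_J-\sum_{i\notin J}\frac{w_i}{r(J)}\,A_{J\cup\{i\}} .
\]
Here $w_i/r(J)$ is the conditional probability that $i$ is drawn next after $J$.
So multiplying by $p(J)$ and summing over $|J|=j$ turns the right side into $M^w_j-M^w_{j+1}$.
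Summing over $j<n$ gives $X_wL_w=I_k-A_N$.
Thus $Q_wP_N=P_N$, and $Q_w$ vanishes on $\Po^\perp=\ker(P_N^TW)$.
The other projections follow as before.
\end{proof}

\subsection{Illustrative examples}

Both examples use the conventional inner product.

\begin{example}
For $n=2$, formula \eqref{eq:X} reads $X=\frac12(I_k+A_1+A_2)-\frac32A_1A_2$.
Theorem \ref{thm:main} then gives the projection onto $\Ha$ as
\[
I_{2k}-Q-\Pi=\frac12\begin{bmatrix}D_1D_2&-D_1D_2\\-D_1D_2&D_1D_2\end{bmatrix}.
\]
So a two-player game is potential iff $D_1D_2(u_1-u_2)=0$, which is the test of \cite{Sandholm}.
\end{example}

\begin{example}
For $n=3$,
\[
X=\tfrac13M_0+\tfrac12M_1+M_2-\tfrac{11}6M_3
=\tfrac13I_k+\tfrac16\sum_iA_i+\tfrac13\sum_{i<l}A_iA_l-\tfrac{11}6A_1A_2A_3 .
\]
This is the matrix found in \cite[Example 5.4]{Zhang} by solving a linear system.
\end{example}

\section{Conclusion}\label{sec:conclusion}

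The polynomial formulae for the projections and for potential functions both follow from the identity $XL=I_k-A_N$, which is a telescoping sum over coalition sizes.
This also explains the coefficients in \eqref{eq:X}.
The factor $1/C_n^j$ takes the mean over the coalitions of size $j$, the factor $1/(n-j)$ takes the mean over the next player to join, and the harmonic number is the sum of the latter factors.

\end{document}
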